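# The Value of a Small Risk Allowance in Optimal Stopping on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much expected cost is saved when the cost of a stopped random walk may exceed a threshold with probability $\epsilon$ instead of never. We assume that the graph is undirected, the termination cost is constant, this cost and the threshold are integer multiples of the step cost, and the initial distribution is at most a fixed multiple of the reversible one. If the threshold is at least twice the termination cost, the saving on every graph is at most an explicit multiple of $\sqrt\epsilon$, and our constant is the best possible. For thresholds between one and two termination costs, we determine the best exponent of $\epsilon$. These results give graph-independent bounds of optimal order on the Lagrange multiplier. We also find the order of the saving for Brownian motion started uniformly in a bounded convex domain. It is $\epsilon^{2/3}$ for smooth boundaries, and acute corners of a polygon lower the exponent.

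**Keywords** Optimal Stopping · Chance Constraint · Reversible Markov Chains · Walk Inequalities

**Mathematics Subject Classification** 60G40 · 60J10 · 90C40

## 1 Introduction

A planner with a budget can insist that it is never exceeded [2], or accept an overrun with a small probability $\epsilon$ [3,4]. The second option has a lower expected cost, and choosing between the two requires some idea of the difference. For general controlled processes, a small $\epsilon$ does not make this difference small. An arbitrarily unlikely event can force the first planner to give up a policy that the second is free to use.

Our goal is to answer this question for the problem of Palmer and Vladimirsky [1]. A random walk on a graph pays one unit per step until it reaches a target. It can be terminated earlier at a price $\psi$, and the total cost may exceed $\pi$ with probability at most $\epsilon$. The graph in [1] is undirected, although the analysis there does not use this. We show that this assumption limits what the allowance $\epsilon$ can buy.

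Suppose that $\psi$ is constant, that $2\le\psi<\pi$ are integers, and that the initial distribution is at most $K$ times the reversible one. We prove that, on every graph, the saving is at most

$$(\psi-1)\sqrt K\times\begin{cases}\epsilon^{1-\psi/\pi}, & \pi<2\psi,\ \pi\text{ even},\\ \sqrt\epsilon, & 2\psi\le\pi<3\psi,\\ \sqrt{\epsilon\,(1-1/\psi)^{\pi-3\psi+1}}, & \pi\ge3\psi.\end{cases}$$

As $\epsilon\to0$, the last two bounds are sharp, including the constant, for every $K$. The first is sharp for $K=1$. We also determine the best exponent for odd $\pi<2\psi$.

The problem is formulated in §2 and the upper bounds are derived in §3. In §4 we construct matching graphs and collect the results in Theorem 4.1. The examples in §5 show why the main hypotheses are needed and treat Brownian motion in convex domains. Remaining questions are listed in §6.

**Relation to prior work.** Lagrangian methods for probabilistic constraints were developed by White [3] and Pfeiffer [4]; see [5] for constrained stopping in continuous time. The bisection algorithm of [1] starts from a bound on the multiplier taken from [4]. In our setting that bound is $(\psi-E^0)/\epsilon$, where $E^0$ is the unconstrained value. Under the assumptions above, we replace its order by the optimal one, which is $\epsilon^{-1/2}$ when $\pi\ge2\psi$. We know of no earlier graph-independent bound on the saving that vanishes with $\epsilon$.

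Combining time reversal with the Cauchy–Schwarz inequality is a classical device for reversible chains [6]. Lemma 3.1 is a discrete form of a familiar tail bound for lifetimes that are "new better than used in expectation," a class treated in [7].

The case $\pi<2\psi$ is related to an inequality of Erdős and Simonovits [8]. For a reversible walk started in equilibrium, with hitting time $H$, it states that $P(H>\pi)\ge P(H>a)^{\pi/a}$ whenever $1\le a\le\pi$ and either $\pi$ is even or both are odd. The odd case was proved by Sağlam [9]; see also Blekherman and Raymond [10]. We use Sağlam's idea of inserting back-and-forth steps into a conditioned walk and comparing entropies. Matching such bounds with blown-up paths follows the approach of Kopparty and Rossman [11].

In contrast with these papers, we need an inequality that holds after a controller has discarded an arbitrary part of the surviving walks at time $a=\pi-\psi$. This changes the answer. For example, the Erdős–Simonovits exponent is no longer valid when $a$ and $\pi$ are odd and $2a<\pi<3a$.

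## 2 Problem Formulation

We use the model of [1]. A finite undirected graph has target nodes $X_0$ and remaining nodes $X_1$, each of which is connected to $X_0$ by a path. From $x\in X_1$, the walk $\Xi_t$ moves with probability $p(x)>0$ to a uniformly chosen element of its set of neighbors $N(x)$. Otherwise it stays at $x$. The initial distribution $\Phi_0$ is supported on $X_1$, and $H$ is the hitting time of $X_0$.

Let $Q$ be the transition matrix restricted to $X_1$, and let $S_t(x)=P_x(H>t)$. The probability distribution on $X_1$ with $\mu(x)\propto|N(x)|/p(x)$ satisfies

$$\mu(x)Q(x,y)=\mu(y)Q(y,x).\tag{1}$$

We take the step cost as the unit. Until §5, the termination cost $\psi$ is constant on $X_1$, and $2\le\psi<\pi$ are fixed integers. Both numerical examples of [1] have this form. A stopping-time $\tau\le H$ incurs the cost

$$\Upsilon=\tau+\psi\,\mathbf 1\{\tau<H\},$$

and we call $P(\Upsilon>\pi)$ its *risk*. The last time at which termination respects the budget is

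$$a=\pi-\psi.$$

We admit stopping-times of any filtration in which the walk is Markov. This gives the same values as the randomized feedback policies of [1]. Indeed, by induction on $t$, the policy $A(x,t)=P(\tau=t\mid\tau\ge t,\ \Xi_t=x)$ reproduces the law of $(\tau,\Xi_\tau)$.

Let $E^*(\epsilon)$ be the least expected cost among stopping-times of risk at most $\epsilon$. The *saving* is

$$G(\epsilon)=E^*(0)-E^*(\epsilon).$$

It is non-decreasing, and it is concave because stopping-times can be mixed. We study the following extremal problem.

**Problem** *Given $K\ge1$, find the behavior as $\epsilon\to0$ of $\Gamma_K(\epsilon)=\sup G(\epsilon)$, where the supremum is over all graphs, target sets, functions $p$, and initial distributions $\Phi_0\le K\mu$.*

The answer will be expressed through

$$\kappa=(1-1/\psi)^{\max\{0,\ \pi-3\psi+1\}}$$

and

$$\alpha=\begin{cases}1/2,&\pi\ge2\psi,\\ a/\pi,&\pi<2\psi,\ \pi\text{ even},\\ a/(\pi+1),&\pi<2\psi,\ \pi\text{ odd},\ \psi\text{ odd},\\ \min\{a/\pi,\ (a+1)/(\pi+3)\},&\pi<2\psi,\ \pi\text{ odd},\ \psi\text{ even}.\end{cases}\tag{2}$$

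In the last line, the minimum equals $a/\pi$ exactly when $\psi\ge2a$.

## 3 Upper Bounds on the Saving

### 3.1 Walks That Continue Past the Last Safe Time

For a stopping-time $\tau$, define

$$\nu(x)=P(\tau>a,\ \Xi_a=x),\qquad m=\sum_{x\in X_1}\nu(x).$$

**Observation 3.1** *If $\tau$ has risk at most $\epsilon$, then*

$$\sum_{x\in X_1}\nu(x)S_\psi(x)\le\epsilon,\qquad E^*(0)-E[\Upsilon]\le(\psi-1)m.\tag{3}$$

*Proof* The sum equals $P(\tau>a,\ H>\pi)$. On this event $\Upsilon>\pi$, whether or not $\tau=H$.

The stopping-time $\tau\wedge a$ has risk zero. It differs from $\tau$ only on $\{\tau>a\}$, where it costs $a+\psi$ and $\tau$ costs at least $a+1$. □

It therefore suffices to bound $m$. In the rest of §3 we assume that $\Phi_0\le K\mu$ and $\epsilon>0$.

### 3.2 Large Thresholds

Let $U(x)\le\psi$ be the unconstrained optimal cost from $x$. Let $\zeta$ be the exit time from $\mathcal C=\{x\in X_1:U(x)<\psi\}$.

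**Lemma 3.1** *If $\pi\ge2\psi$, then $P_y(\zeta>a-\psi)\le\kappa$ for every $y\in X_1$.*

*Proof* On $\mathcal C$ we have $U=1+QU$, so $E_x[\zeta]\le U(x)\le\psi$ for every $x$. Put $r_t=\sum_{j\ge t}P_y(\zeta>j)$. The Markov property gives $r_t\le\psi P_y(\zeta>t)$, and hence

$$r_{t+1}=r_t-P_y(\zeta>t)\le(1-1/\psi)\,r_t.$$

Keeping only the first $\psi$ terms of $r_t$, we obtain

$$\psi\,P_y(\zeta>t+\psi-1)\le r_t\le\psi(1-1/\psi)^t.$$

Take $t=\pi-3\psi+1$ if this is positive. Otherwise $\kappa=1$ and there is nothing to prove. □

**Proposition 3.1** *If $\pi\ge2\psi$, then $G(\epsilon)\le(\psi-1)\sqrt{K\kappa\epsilon}$.*

*Proof* Let $\tau$ have risk at most $\epsilon$. On the event $\{\zeta\le a,\ \zeta<\tau\}$, replace $\tau$ by $\zeta$. The risk does not increase, since $\zeta+\psi\le\pi$ on this event. The expected cost does not increase either, since $U(\Xi_\zeta)=\psi$ there. We may thus assume that $\tau>a$ implies $\zeta>a$; compare [1, §3.4].

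We reverse paths using (1), and then apply the Markov property at time $\psi\le a$ together with Lemma 3.1:

$$\nu(x)\le K\,P_\mu(\zeta>a,\ \Xi_a=x)=K\mu(x)P_x(\zeta>a)\le K\kappa\,\mu(x)S_\psi(x).$$

In words, the nodes at which continuing is safe are also nodes that the walk is unlikely to occupy. By the Cauchy–Schwarz inequality and (3),

$$m^2\le\sum_x\frac{\nu(x)^2}{\mu(x)}\le K\kappa\sum_x\nu(x)S_\psi(x)\le K\kappa\epsilon.$$

The second inequality in (3) completes the proof. □

### 3.3 Small Thresholds

When $a<\psi$, the reversed path is too short to cause an overrun, so we lengthen it by retracing some of its steps. For a probability distribution $\rho$ and a non-negative measure $\sigma$ of total mass $|\sigma|$ on a finite set, Jensen's inequality gives

$$D(\rho\,\|\,\sigma):=\sum\rho\log(\rho/\sigma)\ge-\log|\sigma|.\tag{4}$$

**Proposition 3.2** *If $\pi<2\psi$, then $G(\epsilon)\le(\psi-1)\sqrt K\,\epsilon^\alpha$.*

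*Proof* Let $\tau$ have risk at most $\epsilon$. We show that $m\le\sqrt K\epsilon^\alpha$, and may assume $m>0$.

*Step 1: the reversed path.* Write $\nu(x)=w(x)(\Phi_0Q^a)(x)$ with $0\le w\le1$. Let $(Y_0,\dots,Y_a)$ have the law

$$\frac{w(y_0)}m\,\frac{\Phi_0(y_a)}{\mu(y_a)}\;\mu(y_0)Q(y_0,y_1)\cdots Q(y_{a-1},y_a).\tag{5}$$

By (1), this is a probability distribution and $Y_0$ has law $\nu/m$. Its product form makes $Y$ a time-inhomogeneous Markov chain.

Let $\rho_i$ be the law of $Y_i$. For $|i-j|=1$, let $\rho_{ij}$ be the law of $(Y_i,Y_j)$. Define

$$g_i=\tfrac12D(\rho_i\,\|\,\mu),\qquad c_{ij}=E\log\frac{\rho_{ij}(Y_i,Y_j)}{\rho_i(Y_i)Q(Y_i,Y_j)},\qquad s_i=\tfrac12(c_{i-1,i}+c_{i,i-1}).$$

These numbers are finite, and they are non-negative by (4). By (1), the quantity $c_{ij}+2g_i$ is symmetric in $i$ and $j$. Therefore

$$c_{ij}=s_{\max\{i,j\}}+g_j-g_i\ge0.\tag{6}$$

Put $s=s_1+\dots+s_a$ and $u=E\log(\Phi_0(Y_a)/\mu(Y_a))$. We compute the divergence of (5) from $\mu(y_0)Q(y_0,y_1)\cdots Q(y_{a-1},y_a)$ in two ways. By the Markov property it equals $2g_0+\sum_ic_{i-1,i}=s+g_0+g_a$. By (5) and $w\le1$, it is at most $u-\log m$. Consequently,

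$$s+g_a\le u-\log m,\qquad u\le\log K,\qquad u\le2g_a,\tag{7}$$

where the last inequality is $D(\rho_a\,\|\,\Phi_0)\ge0$.

*Step 2: longer paths.* An *itinerary* is a nearest-neighbor walk $0=i_0,i_1,\dots,i_\psi$ on $\{0,\dots,a\}$. Let $n_i$ be its number of crossings of the edge $\{i-1,i\}$.

Given an itinerary, start a Markov chain $Z$ from $\rho_0$, and use the kernel $\rho_{i_ti_{t+1}}(x,y)/\rho_{i_t}(x)$ at time $t$. By induction, $(Z_t,Z_{t+1})$ has law $\rho_{i_ti_{t+1}}$. The divergence of the law of $Z$ from the measure $\rho_0(z_0)Q(z_0,z_1)\cdots Q(z_{\psi-1},z_\psi)$ is thus $\sum_tc_{i_ti_{t+1}}$. By (3), this measure has mass at most $\epsilon/m$. From (4), (6) and $g_0\ge0$ we get

$$\log(m/\epsilon)\le\sum_{i=1}^an_is_i+g_{i_\psi}.\tag{8}$$

*Step 3: choice of itineraries.* Put $\gamma=1/\alpha-1\ge1$. We claim that

$$\log(m/\epsilon)\le\gamma s+g_a.\tag{9}$$

Let $s_*=\min_is_i\le s/a$. All "extra crossings" below are made in back-and-forth pairs on an edge attaining this minimum.

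If $\pi$ is even, go from $0$ to $a$ with $\psi-a$ extra crossings. Then (8) gives (9) with $\gamma=\psi/a$.

If $\pi$ is odd, go from $0$ to $a-1$ with $\psi-a+1$ extra crossings. Every edge touches this route. Since $g_{a-1}\le s_a+g_a$ by (6), we obtain

$$\log(m/\epsilon)\le s+(\psi-a+1)s_*+g_a.\tag{10}$$

This gives (9) with $\gamma=(\psi+1)/a$, as required for odd $\psi$.

It remains to consider odd $\pi$ and even $\psi$. If $\psi\ge2a$, go to $a$ and back with $\psi-2a$ extra crossings. This gives (9) with $\gamma=\psi/a$. If $\psi<2a$, go to $\psi/2$ and back. This omits $a-\psi/2$ edges, so

$$\log(m/\epsilon)\le2s-(2a-\psi)s_*.\tag{11}$$

For these two closed itineraries the terms $g_j-g_i$ in (6) sum to zero, so no endpoint term appears. Now average (10) and (11) with the weights $(2a-\psi)/(a+1)$ and $(\psi-a+1)/(a+1)$. The terms in $s_*$ cancel, and (9) follows with $\gamma=(\psi+2)/(a+1)$.

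*Step 4: conclusion.* Combining (7) and (9),

$$(\gamma+1)\log m-\log\epsilon\le\gamma u-(\gamma-1)g_a\le\frac{\gamma+1}2\,u\le\frac{\gamma+1}2\log K.$$

Hence $m\le\sqrt K\epsilon^\alpha$, and (3) applies. □

## 4 Extremal Graphs

Our lower bounds come from birth-and-death chains with killing. A *path matrix* is a matrix $Q$ on $\{0,\dots,n\}$, $n\ge1$, whose entries are positive and rational for $|i-j|=1$ and zero otherwise, and whose row sums are less than one. The missing probability is that of a jump to the target. Such a matrix satisfies (1) for a unique distribution $\mu$, which is rational.

**Lemma 4.1** *Let $Q$ be a path matrix with initial distribution $\Phi_0\le K\mu$. There is an instance of the model in §2, admissible for the same $K$, that has the same function $E^*$. It has $p\equiv1$ on $X_1$, and all nodes of $X_1$ have the same degree.*

*Proof* Choose a positive integer $d$ such that all $dQ(i,j)$ are integers. Replace state $i$ by a class $V_i$ of $M\mu(i)$ nodes, with $M$ sufficiently divisible.

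For $|i-j|=1$, cover $V_i\cup V_j$ by disjoint complete bipartite graphs, each with $dQ(j,i)$ nodes in $V_i$ and $dQ(i,j)$ nodes in $V_j$. By (1), the two classes require the same number of these. Finally, join each node to enough target nodes to raise its degree to $d$.

The reversible distribution is then uniform on $X_1$ and gives $V_i$ the mass $\mu(i)$. Spread $\Phi_0(i)$ uniformly over $V_i$. In the filtration of the walk, the class of the current node is a Markov chain with matrix $Q$. The reduction to feedback policies in §2, applied to this chain, shows that the two values agree. □

For a path matrix, $S_\psi$ is positive. By (3), a stopping-time then has risk zero exactly when $\tau\le a$ almost surely. Let $v(x,j)$ be the least expected cost from $x$ among stopping-times bounded by $j$. By backward induction, $E^*(0)$ is attained by

$$\tau_0=\min\{t:\ t=H\text{ or }v(\Xi_t,a-t)=\psi\}.$$

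Put $\nu_0(x)=P(\tau_0=a,\ \Xi_a=x)$. Given $0\le\nu\le\nu_0$, we modify $\tau_0$ at time $a$: with probability $\nu(x)/\nu_0(x)$, a walk at $x$ continues until $H$. Computing the risk and the change in cost gives

$$G\Big(\sum_x\nu(x)S_\psi(x)\Big)\ge\sum_x\nu(x)\big(\psi-E_x[H]\big).\tag{12}$$

**Observation 4.1** *If all row sums are at most $1/3$, then $\nu_0=\Phi_0Q^a$ and $\psi-E_x[H]\ge1/2$.*

Indeed, $v(x,j)\le1+\psi/3<\psi$ for $j\ge1$, and $E_x[H]\le3/2$.

### 4.1 Sharpness Analysis

We can now state the main result.

**Theorem 4.1** *Let the termination cost $\psi$ be constant, let $2\le\psi<\pi$ be integers, and let $K\ge1$.*

1. *For every $\epsilon>0$, we have $\Gamma_K(\epsilon)\le(\psi-1)\sqrt{K\kappa}\,\epsilon^\alpha$.*
2. *If $\pi\ge2\psi$, then $\Gamma_K(\epsilon)/\sqrt\epsilon\to(\psi-1)\sqrt{K\kappa}$ as $\epsilon\to0$.*
3. *If $\pi<2\psi$, then $\liminf_{\epsilon\to0}\Gamma_K(\epsilon)/\epsilon^\alpha>0$. If moreover $\alpha=a/\pi$, then $\Gamma_1(\epsilon)/\epsilon^\alpha\to\psi-1$.*
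4. *If $\Phi_0\le K\mu$, every optimal Lagrange multiplier at level $\epsilon>0$ satisfies*
$$\lambda^*\le(\psi-1)\sqrt{K\kappa}\,\epsilon^{\alpha-1}.$$
*No bound of smaller order as $\epsilon\to0$ holds uniformly over these instances.*

*Proof* 1. This follows from Propositions 3.1 and 3.2, since $\kappa=1$ for $\pi<2\psi$.

2\. Here $a\ge\psi$. Put $j_0=\max\{\psi,\ a-\psi+1\}$. Fix a rational $\theta\in(0,1)$, and then a rational $\eta>0$ with

$$\theta+\eta<1,\qquad(1+\psi\eta)\big(1+\theta(\psi-1)\big)<\psi.\tag{13}$$

For a small rational $\delta>0$, define a path matrix on $\{0,\dots,a\}$ by $Q(0,1)=\delta$, $Q(i,i-1)=\eta$ and

$$Q(i,i+1)=q_i=\begin{cases}\theta(1-1/\psi),&1\le i<j_0,\\ \theta,&j_0\le i<a.\end{cases}$$

Then $\mu(i)=\mu(0)\,\delta q_1\cdots q_{i-1}\eta^{-i}$ for $i\ge1$. As $\delta\to0$, we have $\mu(0)\to1$ and $E_0[H]\to1$. Set $\Phi_0(a)=K\mu(a)$ and distribute the remaining mass over the other states in proportion to $\mu$. Then $\Phi_0\le K\mu$.

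We check that $v(i,i)<\psi$ for $1\le i\le a$. If $i<j_0$, taking one step and then stopping costs $1+\theta(\psi-1)+\psi\eta$, which is less than $\psi$ by (13).

If $i\ge j_0$, continue until the walk steps down or reaches the target. This takes at most $a-i+1\le\psi\le i$ steps. Its expected cost is

$$(1+\psi\eta)(1+\theta+\dots+\theta^{a-i}),$$

which is again less than $\psi$ by (13).

It follows that $\tau_0$ does not interrupt the path $a,a-1,\dots,0$. Hence

$$\nu_0(0)\ge m_\delta:=K\mu(a)\eta^a=K\mu(0)\,\delta q_1\cdots q_{a-1}.$$

A walk from $0$ that survives $\psi$ steps either always moves up or makes a downward step. Thus

$$S_\psi(0)\le\delta L,\qquad L=q_1\cdots q_{\psi-1}+\psi\eta.$$

By (12), $G(m_\delta\delta L)\ge m_\delta(\psi-E_0[H])$. For each small $\epsilon$, choose a rational $\delta$ with $m_\delta\delta L\le\epsilon$, so that the ratio of the two sides tends to one as $\epsilon\to0$. Lemma 4.1 then yields

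$$\liminf_{\epsilon\to0}\frac{\Gamma_K(\epsilon)^2}{\epsilon}\ge(\psi-1)^2K\,\frac{q_1\cdots q_{a-1}}{q_1\cdots q_{\psi-1}+\psi\eta}.$$

Let $\eta\to0$ and then $\theta\to1$. The fraction tends to $(1-1/\psi)^{j_0-\psi}=\kappa$, which matches part 1.

3\. Since $\Gamma_K\ge\Gamma_1$, we take $\Phi_0=\mu$. In each of three cases we use a small rational parameter $q>0$, together with (12), Observation 4.1 and Lemma 4.1.

If $\alpha=a/\pi$, take two states with $Q(0,1)=Q(1,0)=q$, and take $\nu=\nu_0$. Then

$$G(q^\pi)\ge q^a\Big(\psi-\frac1{1-q}\Big).$$

With part 1, this proves the stated limit.

If $\pi$ and $\psi$ are odd, then $a$ is even. Take $Q(0,1)=q$ and $Q(1,0)=1/4$. Then $\nu_0(0)\ge\frac12(q/4)^{a/2}$ and $S_\psi(0)\le q^{(\psi+1)/2}$. Therefore

$$G\big(q^{(\pi+1)/2}\big)\ge\tfrac14(q/4)^{a/2},$$

which gives the exponent $a/(\pi+1)$.

In the remaining case, $a$ is odd and $\psi=2h$ with $h<a$. For $1\le i\le a$, put $s_i=h+1$ if $i\le h$, and $s_i=h$ otherwise. Their sum is $s=h(a+1)$. On $\{0,\dots,a\}$, define

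$$g_i=\min\Big\{\sum_{j\le i}s_j,\ \sum_{j>i}s_j\Big\},\qquad Q(i,j)=\tfrac18\,q^{\,s_{\max\{i,j\}}+g_j-g_i}\quad(|i-j|=1).$$

The exponents are non-negative integers, and $\mu(i)\propto q^{2g_i}$. Since $g_0=g_a=0$, the path $a,a-1,\dots,0$ shows that

$$\nu_0(0)\ge8^{-a}q^s/(a+1).$$

A walk of $2h$ steps from $0$ to $j$, with crossing numbers $n_i$, has probability $8^{-2h}q^W$, where $W=\sum_in_is_i+g_j$. We claim that $W\ge2h(h+1)$. This is clear if the walk stays in $\{0,\dots,h\}$.

Otherwise the walk crosses each of the first $h$ edges, so $\sum_in_is_i\ge2h^2+h$. It has too few steps to return to $0$, and it cannot end at the odd state $a$. Hence $0<j<a$ and $g_j\ge h$, which proves the claim.

There are at most $2^{2h}$ such walks, so $S_\psi(0)\le q^{2h(h+1)}$. We conclude that

$$G\big(q^{h(\pi+3)}\big)\ge\frac{8^{-a}}{2(a+1)}\,q^{h(a+1)},$$

which gives the exponent $(a+1)/(\pi+3)$.

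4\. An optimal multiplier satisfies $E^*(\epsilon)+\lambda^*\epsilon=\min_\tau\{E[\Upsilon]+\lambda^*P(\Upsilon>\pi)\}$; see [1, (16)]. It follows that

$$G(\epsilon')\le G(\epsilon)+\lambda^*(\epsilon'-\epsilon)\qquad\text{for all }\epsilon'\ge0.$$

Taking $\epsilon'=0$ and using part 1 gives the upper bound.

By parts 2 and 3, there is $c>0$ such that, for every small $\epsilon'$, some instance with $K=1$ has $G(\epsilon')\ge c(\epsilon')^\alpha$. Take $\epsilon'=M\epsilon$, where $M>1$ is fixed with $cM^\alpha\ge\psi$. For that instance, part 1 gives

$$M\epsilon\lambda^*\ge G(M\epsilon)-G(\epsilon)\ge\epsilon^\alpha.\qquad\square$$

**Remark 4.1** By concavity, $|E^*(\epsilon_1)-E^*(\epsilon_2)|\le G(|\epsilon_1-\epsilon_2|)$. Part 1 is therefore a graph-independent Hölder estimate for the whole trade-off curve.

If $p$ is constant on $X_1$ and the graph has $n_e$ edges, then every initial distribution is admissible with $K=2n_e$. In that case $G(\epsilon)\le(\psi-1)\sqrt{2n_e\epsilon}$ from any starting node whenever $\pi\ge2\psi$.

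## 5 Examples

The first two examples show that the saving need not be uniformly small without our main hypotheses. The third treats Brownian motion.

**Example 5.1** On $\{0,\dots,a\}$, let $Q(i,i-1)=1/4$ and $Q(i-1,i)=\delta$, with $\delta\le1/12$ rational. Let $\Phi_0$ be uniform. Then $\nu_0(0)\ge4^{-a}/(a+1)$ and $S_\psi(0)\le\delta$. By (12),

$$G(\delta)\ge\frac{4^{-a}}{2(a+1)},$$

however small $\delta$ is. By Lemma 4.1, the restriction $\Phi_0\le K\mu$ cannot be dropped.

The row and column sums of $Q$ are below one, so $Q$ is also a principal block of a doubly stochastic matrix. For that directed chain, $\Phi_0$ is a stationary distribution conditioned on $X_1$. Thus stationarity cannot replace reversibility.

**Example 5.2** Let $X_1=\{x,y\}$, where $x$ is adjacent to $y$ and to $n$ targets. Take $p(x)=1$ and $p(y)=1/2$, and start at $x$, so that $\Phi_0\le2\mu$. Let termination cost $\psi$ at $x$ and $\pi+1$ at $y$.

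A policy of risk zero must terminate at once, since the walk may reach $y$ and stay there beyond time $\pi$. Taking one step and then stopping has risk $1/(n+1)$ and expected cost $1+(\pi+1)/(n+1)$. As $n\to\infty$, this saves almost $\psi-1$ at a vanishing risk. The assumption of a constant termination cost therefore cannot be dropped.

**Example 5.3** Let $\Omega\subset\mathbb R^n$ be bounded, open and convex. Let $B$ be a standard Brownian motion with $B_0$ uniform on $\Omega$, and let $H$ be its exit time. For real $0<\psi<\pi$, define $a$, $\Upsilon$, $S_t$ and $G$ as before. When $\Omega$ is an interval, this is, up to scaling, the problem discretized in [1, Example 5.2].

Let $\phi>0$ be the principal Dirichlet eigenfunction, with $\frac12\Delta\phi=-\Lambda\phi$ and $\max\phi=1$. Put

$$I(\delta)=\int_{\{\phi\le\delta\}}\phi\,dx.$$

We write $\asymp$ for two-sided bounds with positive constants depending on $\Omega$, $\psi$ and $\pi$.

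**Theorem 5.1** *In Example 5.3, $G(\delta I(\delta))\asymp I(\delta)$ as $\delta\to0$. In particular, the following hold as $\epsilon\to0$.*

1. *If $\Omega$ is an interval or has a $C^2$ boundary, then $G(\epsilon)\asymp\epsilon^{2/3}$.*
2. *If $\Omega$ is a convex polygon whose smallest angle is $\omega$ times a right angle, then*

$$G(\epsilon)\asymp\begin{cases}\epsilon^{(1+\omega)/(2+\omega)},&\omega<1,\\ \epsilon^{2/3}\log^{1/3}(1/\epsilon),&\omega=1,\\ \epsilon^{2/3},&\omega>1.\end{cases}$$

*Proof* We use two known facts. First, $\phi$ is log-concave [12]. Second, on a bounded Lipschitz domain the Dirichlet heat kernel at each fixed $t>0$ lies between two positive multiples of $\phi(x)\phi(y)$ [13]. In particular, $S_t\asymp\phi$ for each fixed $t>0$. Let $d(x)$ be the distance to $\partial\Omega$.

*Step 1: upper bound.* For a stopping-time of risk at most $\epsilon$, the measure $\nu$ has a density $f\le S_a/|\Omega|\le C\phi$. As in Observation 3.1, we have $\int f\phi\le C\epsilon$, and the saving is at most $\psi\int f$. Splitting this integral at the level $\phi=\delta$ gives

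$$G(\epsilon)\le C\psi\big(I(\delta)+\epsilon/\delta\big).$$

*Step 2: the conditioned process.* For $x,y\in\Omega$, convexity gives $(x+\Omega)/2\subset\Omega$. Brownian scaling then yields $S_1(y)\le S_{1/4}((x+y)/2)$. Hence there is $C_1\ge1$ with

$$\phi(y)\le C_1\,\phi\big((x+y)/2\big).\tag{14}$$

By log-concavity, it follows that $(y-x)\cdot\nabla\log\phi(y)\le2\log C_1$.

Let $P_x^\phi$ be the law on paths over $[0,a]$ with density $e^{\Lambda a}\mathbf 1\{H>a\}\phi(B_a)/\phi(x)$ relative to $P_x$. Under this law, $B$ has drift $\nabla\log\phi$. The process $R=|B-x|^2$ therefore has diffusion coefficient $2\sqrt R$ and drift at most $n+4\log C_1$.

Fix an integer $\ell>n+4\log C_1$. The comparison theorem [14, Theorem VI.1.1] bounds $R$ by the solution with the same initial value and driving Brownian motion, the same diffusion function, and constant drift $\ell$. Thus

$$|B_t-x|\le Z_t\qquad(0\le t\le a),\tag{15}$$

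where $Z$ is distributed as the norm of an $\ell$-dimensional Brownian motion started at $0$.

*Step 3: policies of risk zero.* Let $\mathcal N$ be a standard normal variable. Choose $0<t_0<\min\{a,1/e\}$ so small that

$$P\big(|\mathcal N|\ge\sqrt{\log(1/t)}\big)\ge t/\psi\qquad(0<t\le t_0).$$

Define the non-decreasing function $b$ by $b(t)=\sqrt{t\log(1/t)}$ for $t\le t_0$, and $b(t)=b(t_0)$ afterwards.

Suppose that $d(x)\le b(t)$, and put $t'=t\wedge t_0$. A supporting half-space and the reflection principle give $P_x(H\le t')\ge t'/\psi$. Continuing from $x$ until $t'\wedge H$ therefore costs at most $\psi$ in expectation.

Any stopping-time $\tau_0$ of risk zero satisfies $\tau_0\le a$ almost surely. Whenever $\tau_0<a\wedge H$ and $d(B_{\tau_0})\le b(a-\tau_0)$, replace it by $(\tau_0+t_0)\wedge a\wedge H$. This does not increase the expected cost. After $\lceil a/t_0\rceil$ repetitions, we have

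$$\tau_0<a\wedge H\quad\Longrightarrow\quad d(B_{\tau_0})>b(a-\tau_0).\tag{16}$$

So $E^*(0)$ is the infimum of the expected cost over $\tau_0\le a$ satisfying (16). Fix such a $\tau_0$.

*Step 4: opportunities to continue.* Let $\sigma$ be the first time $t\le a$ with

$$t<H,\qquad\phi(B_t)\le C_1\delta,\qquad a-t\le d(B_t)^2,$$

and let $\sigma=\infty$ if there is none. We claim that $P(\sigma\le\tau_0)\ge c_1I(\delta)$ for small $\delta$, uniformly in $\tau_0$.

Let $p_0=P(Z_t\le b(t)/2\text{ for all }0<t\le a)$. This is positive. Indeed, by the law of the iterated logarithm, for some $t'>0$ we have $Z\le b/4$ on $(0,t']$ with positive probability. Independently, the later displacement of the underlying Brownian motion stays below $b(t')/4$ until time $a$ with positive probability.

Choose $0<\beta\le1/4$ with $P(Z_\beta>1/2)\le p_0/2$, and put $t_x=\beta d(x)^2$. For small $\delta$, every $x$ with $\phi(x)\le\delta$ satisfies $t_x\le t_0$ and $d(x)\le b(t_x)/2$. Call a path $y:[0,a]\to\Omega$, with $x=y(0)$, *good* if

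$$\phi(x)\le\delta,\qquad|y(t_x)-x|\le d(x)/2,\qquad|y(t)-x|\le b(t)/2\quad(0<t\le a).$$

By (15) and scaling, $P_x^\phi(\text{good})\ge p_0/2$ whenever $\phi(x)\le\delta$.

Because $B_0$ is uniform, the law of the path on $\{H>a\}$ is invariant under time reversal. Using $\phi\le1$, we obtain

$$P\big(H>a,\ (B_{a-t})_{t\le a}\text{ is good}\big)\ge\frac{p_0\,e^{-\Lambda a}}{2|\Omega|}\,I(\delta).$$

On this event, put $y(t)=B_{a-t}$. Then $d(y(t))\le b(t)$ for $t_x\le t\le a$, so (16) gives $\tau_0>a-t_x$.

The point $z=y(t_x)$ satisfies $d(z)^2\ge d(x)^2/4\ge t_x$. Also, $x$ is the midpoint of $z$ and $2x-z\in\Omega$, so (14) gives $\phi(z)\le C_1\delta$. Hence $\sigma\le a-t_x<\tau_0$, and the claim follows.

*Step 5: lower bound.* On $\{\sigma\le\tau_0\}$, condition on the history up to $\sigma$. The remaining expected cost of $\tau_0$ is at least $\psi$ times the conditional probability of $H>a$. By the definition of $\sigma$, this is at least $\psi c_0$, where $c_0$ is the probability that Brownian motion from the origin stays in the unit ball until time $1$.

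Continuing until $H$ instead costs $E_{B_\sigma}[H]\le d(B_\sigma)\operatorname{diam}\Omega$, by comparison with a slab. For small $\delta$ this is at most $\psi c_0/2$. The conditional risk of continuing is at most $S_\psi(B_\sigma)\le C_2\delta$.

Using an independent coin, we make this change with total probability $c_2I(\delta)$, where $c_2=\min\{c_1,1/C_2\}$. The new risk is at most $\delta I(\delta)$, and the expected cost falls by at least $\frac12\psi c_0c_2I(\delta)$. Taking the infimum over $\tau_0$, and using Step 1, proves the first assertion.

*Step 6: particular domains.* For an interval or a $C^2$ boundary, $\phi\asymp d$, so $I(\delta)\asymp\delta^2$. The same estimate holds along the sides of a polygon, away from its vertices.

At a vertex whose angle is $\omega'$ right angles, separation of variables gives $\phi\asymp r^{2/\omega'}\sin(2\vartheta/\omega')$ in polar coordinates. The contribution of this vertex to $I(\delta)$ is comparable to

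$$\int_0^1\min\big\{r^{2/\omega'},\ \delta^2r^{-2/\omega'}\big\}\,r\,dr.$$

This has order $\delta^{1+\omega'}$, $\delta^2\log(1/\delta)$ or $\delta^2$, according as $\omega'<1$, $\omega'=1$ or $\omega'>1$. The smallest angle dominates. Since concavity gives $G(C\epsilon)\le CG(\epsilon)$ for $C\ge1$, eliminating $\delta$ yields the stated rates. □

For example, the exponent is $5/8$ in an equilateral triangle. It approaches $1/2$ as the smallest angle of a triangle tends to zero.

## 6 Conclusions

We have compared probabilistic and worst-case constraints for stopped random walks with a constant termination cost. When the initial distribution is at most a fixed multiple of the reversible one, time reversal ties the chance of occupying a node to the risk of continuing from it. For integer parameters, this gives the exact exponent of the largest possible saving, and its exact asymptotic constant when $\pi\ge2\psi$. As the step cost becomes small with $\pi/\psi$ fixed, the exponent tends to $\min\{1/2,\ 1-\psi/\pi\}$ and $\kappa$ tends to $\min\{1,\ e^{3-\pi/\psi}\}$.

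Several constants remain undetermined. For $\pi<2\psi$, we have found the best constant only when $K=1$ and $\alpha=a/\pi$. Theorem 5.1 gives the order of the Brownian saving but not its leading coefficient, and we have not treated non-convex domains. It would also be interesting to know which restrictions on a variable termination cost exclude Example 5.2 and restore a uniform bound.
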